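# Regularity at the Intensive and Extensive Margins: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heiler, Kaufmann and Veliyev (2024) show that, under conditional monotonicity, the sharp treatment effect bounds for always-takers, compliers, defiers and the extensive margin are pathwise differentiable exactly when the covariate values at which treatment leaves selection unchanged have probability zero. This note gives a short proof of the whole equivalence. Each bound is a constant plus or minus a ratio $R/\pi$, where $\pi$ is the population share of the group and $R>0$ is an integral of similar shares over an outcome threshold. The functional $R$ is always pathwise differentiable, so the bound is regular precisely when $\pi$ is. No quantile or trimmed mean is differentiated. The argument also gives one formula for the efficient influence functions of all four groups.

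**Keywords:** Lee bounds; Pathwise differentiability; Principal strata; Sample selection

**JEL classification:** C14, C21

## 1 Introduction

This note concerns the regularity of trimming bounds on the effect of a binary treatment when outcomes are seen only for selected units. The central result of Heiler, Kaufmann and Veliyev (2024, Theorem 5.1), henceforth HKV, is that these bounds are pathwise differentiable if and only if the conditional selection probabilities of the two treatment arms are almost surely different.

Two things make the result look laborious. The bounds average outcomes up to conditional quantiles, at levels that are themselves nonsmooth functions of the data distribution. The bounds are also ratios, so a kink in the numerator could cancel a kink in the denominator.

One change of viewpoint removes both difficulties. I measure each bound from an end of the range of possible treatment effects, and integrate over outcome thresholds. The numerator then becomes an integral of functionals of the same kind as the denominator. Each compares two conditional probabilities and is differentiable unless they tie with positive probability. In the numerator, one of the two probabilities is strictly monotone in the threshold, so almost every threshold is free of ties. Only the denominator can therefore have a kink, and there is nothing to cancel it.

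Section 2 reviews earlier work. Sections 3 and 4 give the model and the representation of the bounds. Section 5 states the regularity results, Section 6 compares the proof with the original, and Section 7 concludes. The Appendix contains all proofs.

## 2 Literature

Trimming bounds originate with Horowitz and Manski (1995), Zhang and Rubin (2003) and Lee (2009). Huber and Mellace (2015) treat compliers, and Semenova (2025) lets the direction of monotonicity vary with covariates. Hirano and Porter (2012) explain the consequences of nondifferentiability for inference. Theorem 5.1 below and the efficient influence functions are due to HKV. Theirs is the only earlier proof of the equivalence that I know.

The ingredients used here have precedents. Trimming bounds are written through capped distribution functions by Horowitz and Manski (1995) and Kennedy, Harris and Keele (2019, Lemma 1). Lemma 5.1(b) is essentially the no-tie case of Luedtke and van der Laan (2016, Theorem 1), which Khandamiryan and Semenova (2026) extend to conditional linear programs. I prove it directly from the double robustness of the scores of Robins, Rotnitzky and Zhao (1994). The path that exposes the kink is the one used by HKV, who credit the idea to Luedtke and van der Laan.

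The closest alternative approach expresses a trimmed mean as an optimum over cutoffs, following Rockafellar and Uryasev (2000). Semenova (2024) applies this to Lee bounds. Semenova, Khandamiryan and Korobka (2026) use envelope arguments to obtain efficient influence functions without monotonicity, and recover the always-taker moments under conditional monotonicity. The present proof involves no optimization. What it adds is the observation that the recentered numerator is regular even when the bound is not, which gives both directions of the theorem at once.

## 3 Model and Monotonicity

The data are $W=(YS,S,D,X)$, with binary treatment $D$, covariates $X$, binary selection indicator $S=S(D)$ and outcome $Y=Y(D)$. For $d\in\{0,1\}$, write
$$
m_d(x)=P(D=d\mid X=x),\qquad s_d(x)=P(S=1\mid D=d,X=x),\qquad \Delta=s_1-s_0 .
$$
The following conditions are Assumptions 3.1, 3.2, 5.1 and 5.2 of HKV.

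**Assumption 3.1 (Conditional Independence).** Given $X$, treatment is independent of $(Y(d),S(d))$ for each $d$.

**Assumption 3.2 (Conditional Monotonicity).** Given any value $X=x$, either $S(1)\ge S(0)$ almost surely or $S(1)\le S(0)$ almost surely.

**Assumption 3.3 (Outcome Regularity).** Given $S=1$, $D=d$ and $X=x$, the outcome has compact support $I_d=[\underline y_d,\overline y_d]$. Its density on $I_d$ is continuous and lies between two positive constants that do not depend on $x$.

**Assumption 3.4 (Strong Overlap).** There are $\underline m,\underline s>0$ with $m_d(x)\ge\underline m$ and $\underline s\le s_d(x)\le1-\underline s$ for all $d$ and $x$.

Let $\mathcal P$ be the resulting set of laws of $W$. The constants may depend on the law. As in HKV's proof, the intervals $I_d$ are fixed and also serve as the supports of the potential outcomes.

The groups of interest are always-takers (AT), with $S(0)=S(1)=1$; compliers (C), with $S(0)<S(1)$; defiers (DF), with $S(0)>S(1)$; and the extensive margin (EM), with $S(0)\ne S(1)$. Given $X=x$, the events $\{S(0)=1\}$ and $\{S(1)=1\}$ are nested and have probabilities $s_0(x)$ and $s_1(x)$. Hence group $k$ has conditional share $w_k=\rho_k(s_0,s_1)$, with $\rho_k$ as in Table 3.1 and $z_+=\max\{z,0\}$.

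**Table 3.1: Groups and Share Functions**

| $k$ | $\rho_k(a_0,a_1)$ | $\alpha_0$ | $\alpha_1$ | $\gamma$ |
|---|---|---|---|---|
| AT | $\min\{a_0,a_1\}$ | $1/2$ | $1/2$ | $-1/2$ |
| C | $(a_1-a_0)_+$ | $-1/2$ | $1/2$ | $1/2$ |
| DF | $(a_0-a_1)_+$ | $1/2$ | $-1/2$ | $1/2$ |
| EM | $\lvert a_1-a_0\rvert$ | $0$ | $0$ | $1$ |

In every row,
$$
\rho_k(a_0,a_1)=\alpha_0a_0+\alpha_1a_1+\gamma|a_1-a_0|,\qquad \gamma\ne0,\qquad |\alpha_d|+|\gamma|=1. \tag{3.1}
$$
The set on which treatment does not affect selection is
$$
\mathcal X^0=\{x:P(S(0)=S(1)\mid X=x)=1\}=\{x:\Delta(x)=0\}.
$$
Following HKV, a group is considered only when its share $\pi_k=E[w_k(X)]$ is positive.

## 4 Representation of the Sharp Bounds

### 4.1 Sharp Bounds

Let $q_d(\cdot,x):[0,1]\to I_d$ be the quantile function of $Y$ given $S=1,D=d,X=x$. For a mass $0<w\le s_d(x)$, the trimmed means are
$$
\begin{aligned}
\mu_1(w,x)&=E[Y\mid S=1,D=1,X=x,\ Y\le q_1(w/s_1(x),x)],\\
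\mu_0(w,x)&=E[Y\mid S=1,D=0,X=x,\ Y\ge q_0(1-w/s_0(x),x)].
\end{aligned}
$$
Where $w=w_k(x)$ is positive, the conditional lower bounds are
$$
\beta_L(x,k)=\begin{cases}
\mu_1(w,x)-\mu_0(w,x), & k=\mathrm{AT},\\
\mu_1(w,x)-\overline y_0, & k=\mathrm{C},\\
\underline y_1-\mu_0(w,x), & k=\mathrm{DF}.
\end{cases}
$$
For EM, the complier formula applies where $\Delta>0$ and the defier formula where $\Delta<0$. The unconditional lower bound is
$$
\beta_L(k)=E[w_k(X)\beta_L(X,k)]/\pi_k ,
$$
with the product read as zero where $w_k=0$. The upper bound $\beta_U(k)$ is minus the lower bound for the outcome $-Y$. These are the eight functionals that HKV denote by $\beta_B(1,1)$, $\beta_B(0,1)$, $\beta_B(1,0)$ and $\beta_B(em)$, for $B\in\{L,U\}$.

### 4.2 Bounds as Ratios of Shares

For two events $A_0,A_1$ determined by $W$, define
$$
\Pi_k(A_0,A_1)=E[\rho_k(a_0(X),a_1(X))],\qquad a_d(x)=P(A_d\mid D=d,X=x).
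$$
This is the share formula with $A_d$ playing the role of selection in arm $d$. Put
$$
\mathsf S=\{S=1\},\qquad \mathsf S_{\le y}=\{S=1,Y\le y\},\qquad \mathsf S_{>y}=\{S=1,Y>y\}.
$$
Then $\pi_k=\Pi_k(\mathsf S,\mathsf S)$. Define also
$$
\begin{aligned}
R_{\mathrm{AT}}&=\int_{I_1}\Pi_{\mathrm{AT}}(\mathsf S,\mathsf S_{\le y})\,dy+\int_{I_0}\Pi_{\mathrm{AT}}(\mathsf S_{>y},\mathsf S)\,dy,\\
R_{\mathrm C}&=\int_{I_1}\Pi_{\mathrm C}(\mathsf S,\mathsf S_{>y})\,dy,\qquad
R_{\mathrm{DF}}=\int_{I_0}\Pi_{\mathrm{DF}}(\mathsf S_{\le y},\mathsf S)\,dy,
\end{aligned}\tag{4.1}
$$
and $R_{\mathrm{EM}}=R_{\mathrm C}+R_{\mathrm{DF}}$.

**Proposition 4.1 (Representation).** *At every law in $\mathcal P$ with $\pi_k>0$, we have $R_k>0$ and*
$$
\beta_L(k)=\begin{cases}
\overline y_1-\underline y_0-R_k/\pi_k, & k=\mathrm{AT},\\
\underline y_1-\overline y_0+R_k/\pi_k, & k\in\{\mathrm C,\mathrm{DF},\mathrm{EM}\}.
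\end{cases}\tag{4.2}
$$

For example, if the selected outcomes are conditionally uniform on $[0,1]$, then $\pi_{\mathrm C}=E[\Delta_+]$ and $R_{\mathrm C}=E[\Delta_+^2/(2s_1)]$. The first integrand has a kink at $\Delta=0$, while the second is continuously differentiable.

## 5 Regularity and Semiparametric Efficiency Bounds

A *path* through $P$ is a family $P_t\in\mathcal P$, for $t$ near zero, with $P_0=P$, that is differentiable in quadratic mean at zero with some score $g$. A functional $T$ is *pathwise differentiable* at $P$ if there is a *gradient* $\phi\in L^2(P)$ such that
$$
\frac{d}{dt}T(P_t)\Big|_{t=0}=E[\phi g]
$$
along every path (Bickel et al., 1993). Scores have mean zero, so gradients need not be centered. The efficient influence function is the centered gradient of least variance.

Expectations $E$ are taken under $P$, and $\|\cdot\|$ is the total variation norm, that is, the $L^1$ norm of a density. For a bounded function $Z$ of $W$, write
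$$
H_d=\frac{\mathbb 1\{D=d\}}{m_d(X)},\qquad
\Gamma_d[Z]=E[Z\mid D=d,X]+H_d\big(Z-E[Z\mid D=d,X]\big).
$$
Let $K=1+1/\underline m$, and let $\partial_d\rho_k$ denote the partial derivative in $a_d$, which exists when $a_0\neq a_1$.

**Lemma 5.1 (Shares).** *Fix $P\in\mathcal P$ and events $A_0,A_1$. Let $\Pi(Q)$ be the value of $\Pi_k(A_0,A_1)$ under the law $Q$.*

*(a) For every $Q\in\mathcal P$, $\;|\Pi(Q)-\Pi(P)|\le K\|Q-P\|$.*

*(b) If $P(a_0(X)=a_1(X))=0$, then $\Pi$ is pathwise differentiable at $P$ with gradient*
$$
\phi=\sum_{d=0}^1\partial_d\rho_k(a_0,a_1)\,\Gamma_d[\mathbb 1_{A_d}],
$$
*and $|\phi|\le K$, $E[\phi]=\Pi(P)$.*

Applying the lemma under the integrals in (4.1) gives the key fact.

**Proposition 5.1 (Regular Numerator).** *Each $R_k$ is pathwise differentiable at every $P\in\mathcal P$, whatever the value of $P(\mathcal X^0)$.*

**Theorem 5.1 (HKV).** *Let Assumptions 3.1–3.4 hold. For each $B\in\{L,U\}$ and each $k\in\{\mathrm{AT},\mathrm C,\mathrm{DF},\mathrm{EM}\}$, the bound $\beta_B(k)$ is pathwise differentiable at $P$ if and only if $P(\mathcal X^0)=0$. The same is true when the propensity score is known.*

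**Remark 1 (Outcome Distribution).** The proof of the theorem uses Assumption 3.3 only to ensure that the conditional outcome laws have support $I_d$ and no atoms. The theorem therefore also holds in the larger model defined by these two properties. That model contains all bounded perturbations of the outcome densities considered by HKV, continuous or not.

To state the influence functions, let $w_{k,d}$ be the conditional mass of members of group $k$ who have $S(d)=1$. For AT, C, DF and EM, the pair $(w_{k,0},w_{k,1})$ equals $(w_{\mathrm{AT}},w_{\mathrm{AT}})$, $(0,w_{\mathrm C})$, $(w_{\mathrm{DF}},0)$ and $(w_{\mathrm{DF}},w_{\mathrm C})$, respectively. The trimming points and the gradient of the share are
$$
c_1=q_1(w_{k,1}/s_1,X),\qquad c_0=q_0(1-w_{k,0}/s_0,X),\qquad
\phi_k=\sum_{d=0}^1\partial_d\rho_k(s_0,s_1)\,\Gamma_d[S].
$$

**Corollary 5.1.** *If $P(\mathcal X^0)=0$, the efficient influence function of $\beta_L(k)$ is*
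$$
\psi_k=\frac{(c_1-c_0-\beta_L(k))\,\phi_k-\Gamma_1[S(c_1-Y)_+]-\Gamma_0[S(Y-c_0)_+]}{\pi_k},\tag{5.1}
$$
*and the efficiency bound is $E[\psi_k^2]$, whether or not the propensity score is known.*

For always-takers, $\pi_k\psi_k$ expands to the moment function in HKV's Table 6.1. Upper bounds are covered by applying (5.1) to $-Y$ and changing the sign.

## 6 Comparison to Heiler, Kaufmann and Veliyev (2024)

For sufficiency, HKV differentiate each conditional trimmed mean along a submodel. They control remainders from moving quantiles and from covariate values that change monotonicity type. They then split the derivative into five terms and match these, case by case, with five terms of a proposed influence function. Here the only object differentiated from first principles is an average of a piecewise linear function of two conditional probabilities. Its increment has an exact expression, (A.4) below, from which the gradient is read off.

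For necessity, HKV compute one-sided derivatives of trimmed means at the ends of the support. They combine these with the one-sided derivatives of the weights and check that the jumps do not cancel, separately for the two margins. Here Propositions 4.1 and 5.1 exclude cancellation, and all that remains is the kink of $t\mapsto E|\Delta(X)+t|$.

HKV work with bounded perturbations and write out selected cases. The argument below covers all eight bounds and all paths that are differentiable in quadratic mean. It uses none of their lemmas, and its analytic tools are Cauchy–Schwarz, Fubini and dominated convergence.

## 7 Concluding Remarks

Under conditional monotonicity and common outcome supports, a sharp effect bound is exactly as regular as the size of the group to which it refers. Trimming adds no irregularity of its own, because integration over outcome thresholds removes ties.

## Appendix A: Proofs

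Throughout, $F_d(y)=P(S=1,Y\le y\mid D=d,X=x)$ and $\bar F_d=s_d-F_d$, with $x$ suppressed. For each $x$, the function $F_d$ increases continuously and strictly from $0$ to $s_d$ on $I_d$. Being measurable in $x$ and continuous in $y$, it is jointly measurable.

### A.1 Proof of Proposition 4.1

Fix $x$ and a mass $w>0$. The trimmed law with mean $\mu_1=\mu_1(w,x)$ has distribution function $\min\{F_1,w\}/w$. The trimmed law with mean $\mu_0=\mu_0(w,x)$ has survival function $\min\{\bar F_0,w\}/w$. Any random variable $Z\in[a,b]$ satisfies $b-EZ=\int_a^bP(Z\le y)\,dy$ and $EZ-a=\int_a^bP(Z>y)\,dy$. Therefore
$$
\begin{aligned}
w(\overline y_1-\mu_1)&=\int_{I_1}\min\{F_1,w\}\,dy, &\qquad w(\mu_1-\underline y_1)&=\int_{I_1}(w-F_1)_+\,dy,\\
w(\mu_0-\underline y_0)&=\int_{I_0}\min\{\bar F_0,w\}\,dy, &\qquad w(\overline y_0-\mu_0)&=\int_{I_0}(w-\bar F_0)_+\,dy.
\end{aligned}
$$
All four integrals vanish at $w=0$. They are positive for $w>0$, because a law without atoms is not concentrated at an endpoint.

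Add the two identities on the left at $w=\min\{s_0,s_1\}$. Use those on the right at $w=(s_1-s_0)_+$ and $w=(s_0-s_1)_+$, respectively. Since $F_d,\bar F_d\in[0,s_d]$, this gives
$$
\begin{aligned}
w_{\mathrm{AT}}\,\{\overline y_1-\underline y_0-\beta_L(x,\mathrm{AT})\}&=\int_{I_1}\min\{s_0,F_1\}\,dy+\int_{I_0}\min\{\bar F_0,s_1\}\,dy,\\
w_{\mathrm C}\,\{\beta_L(x,\mathrm C)-\underline y_1+\overline y_0\}&=\int_{I_1}(\bar F_1-s_0)_+\,dy,\\
w_{\mathrm{DF}}\,\{\beta_L(x,\mathrm{DF})-\underline y_1+\overline y_0\}&=\int_{I_0}(F_0-s_1)_+\,dy.
\end{aligned}
$$
The identity for EM is the sum of the last two. Taking expectations over $X$ yields (4.2). Each right-hand side is positive wherever $w_k>0$, so $\pi_k>0$ implies $R_k>0$. ∎

### A.2 Proof of Lemma 5.1

**Step 0: Paths.** Let $p_t$ and $p$ be densities of $P_t$ and $P$ with respect to a measure dominating both, and put $\delta_t=\sqrt{p_t}-\sqrt p$. Differentiability in quadratic mean says that $\delta_t-\frac t2g\sqrt p$ has $L^2$ norm $o(|t|)$. Since
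$$
p_t-p-tgp=2\sqrt p\,\big(\delta_t-\tfrac t2g\sqrt p\big)+\delta_t^2,
$$
Cauchy–Schwarz gives
$$
\|P_t-P-t\,gP\|=o(|t|),\qquad\text{and hence}\qquad\|P_t-P\|=O(|t|).\tag{A.1}
$$

**Step 1: An Exact Formula for the Increment.** Let $b_d(x)=Q(A_d\mid D=d,X=x)\in[0,1]$. The weights $H_d$ remain those of $P$. For any bounded function $\lambda$ of $X$,
$$
E[\lambda(b_d-a_d)]=\int\lambda H_d(\mathbb 1_{A_d}-b_d)\,d(Q-P),\tag{A.2}
$$
because the integrand has mean zero under $Q$ and mean $E[\lambda(a_d-b_d)]$ under $P$. The choice $\lambda=\operatorname{sgn}(b_d-a_d)$ shows that
$$
E|b_d-a_d|\le\|Q-P\|/\underline m.\tag{A.3}
$$

Next put $u=a_1-a_0$, $v=b_1-b_0$ and $\sigma=(u+v)/(|u|+|v|)$, with $0/0=0$. Then $|\sigma|\le1$ and $|v|-|u|=\sigma(v-u)$. By (3.1),
$$
\rho_k(b_0,b_1)-\rho_k(a_0,a_1)=\sum_d\lambda_d(b_d-a_d),\qquad \lambda_0=\alpha_0-\gamma\sigma,\quad\lambda_1=\alpha_1+\gamma\sigma,
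$$
where $|\lambda_d|\le1$. Take expectations under $P$, apply (A.2), and add $\int\rho_k(b_0,b_1)\,d(Q-P)$ to both sides. The result is
$$
\Pi(Q)-\Pi(P)=\int f_Q\,d(Q-P),\qquad f_Q=\rho_k(b_0,b_1)+\sum_d\lambda_dH_d(\mathbb 1_{A_d}-b_d).\tag{A.4}
$$
Only one of $H_0,H_1$ is nonzero at a time, so $|f_Q|\le K$. This proves (a).

**Step 2: The Limit.** Take $Q=P_t$ and let $t\to0$. By (A.1) and (A.3), $b_d\to a_d$ in $P$-probability. As $u\ne0$ almost surely, also $\sigma\to\operatorname{sgn}u$ and $\lambda_d\to\partial_d\rho_k(a_0,a_1)$ in $P$-probability. Hence, in the same sense,
$$
f_{P_t}\to\rho_k(a_0,a_1)+\sum_d\partial_d\rho_k(a_0,a_1)H_d(\mathbb 1_{A_d}-a_d).
$$
This limit is bounded by $K$ and has mean $\Pi(P)$. It equals $\phi$, because $\rho_k=\sum_da_d\,\partial_d\rho_k$ when $a_0\ne a_1$. By (A.4), (A.1) and dominated convergence,
$$
\frac{\Pi(P_t)-\Pi(P)}t=E[f_{P_t}g]+o(1)\to E[\phi g].\qquad∎
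$$

### A.3 Proof of Proposition 5.1

In the four integrals of (4.1), the pair $(a_0,a_1)$ is
$$
(s_0,F_1(y)),\qquad(\bar F_0(y),s_1),\qquad(s_0,\bar F_1(y)),\qquad(F_0(y),s_1).
$$
In each pair, one entry does not depend on $y$ and the other is strictly monotone on the interval of integration. For every $x$, the entries therefore tie for at most one $y$. By Fubini's theorem, the hypothesis of Lemma 5.1(b) holds for almost every $y$. Let $\phi^y$ be the corresponding gradient.

Along a path, the difference quotients of the integrand converge to $E[\phi^yg]$ for almost every $y$. They are uniformly bounded, by Lemma 5.1(a) and (A.1). By dominated convergence and Fubini's theorem, the integral has derivative
$$
\int E[\phi^yg]\,dy=E\Big[g\int\phi^y\,dy\Big].
$$
Thus each integral has the bounded gradient $\int\phi^y\,dy$, and each $R_k$ is one such integral or a sum of two. ∎

### A.4 Proof of Theorem 5.1

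Replacing $Y$ by $-Y$ preserves the assumptions and $\mathcal X^0$, so it suffices to treat $B=L$. Along any path, Lemma 5.1(a) gives $\pi_k(P_t)>0$ for small $t$. Hence (4.2) holds at $P_t$.

**Step 1: Sufficiency.** If $P(\mathcal X^0)=0$, then $\pi_k=\Pi_k(\mathsf S,\mathsf S)$ is pathwise differentiable by Lemma 5.1(b). So is $R_k$, by Proposition 5.1. Apply the quotient rule to (4.2).

**Step 2: Necessity.** Let $P_t$ replace $s_1$ by $s_1+t$, leaving unchanged $s_0$, the law of $(X,D)$ and the conditional laws of the selected outcomes. Then
$$
dP_t=(1+tg)\,dP,\qquad g=\frac{D(S-s_1)}{s_1(1-s_1)}.
$$
Since $g$ is bounded, this family is differentiable in quadratic mean with score $g$. It satisfies Assumptions 3.3 and 3.4 for small $t$.

Any law satisfying those two assumptions belongs to $\mathcal P$. Indeed, take independent uniform variables $U,V$, independent of $(X,D)$, and set $S(d)=\mathbb 1\{U\le s_d(X)\}$ and $Y(d)=q_d(V,X)$, using that law's $s_d$ and $q_d$. This reproduces the law and satisfies Assumptions 3.1 and 3.2. So $P_t$ is a path.

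By (3.1),
$$
\pi_k(P_t)=\pi_k+\alpha_1t+\gamma\,E\big[|\Delta+t|-|\Delta|\big].
$$
By dominated convergence, the right and left derivatives at zero are $\alpha_1+\gamma E[\operatorname{sgn}\Delta]\pm\gamma P(\mathcal X^0)$, where $\operatorname{sgn}0=0$. Since $R_k(P_t)$ is differentiable at zero, (4.2) gives
$$
\frac{d}{dt}\beta_L(k)\Big|_{t=0+}-\frac{d}{dt}\beta_L(k)\Big|_{t=0-}=-\frac{2|\gamma|R_k}{\pi_k^2}\,P(\mathcal X^0).
$$
Here $\gamma\ne0$ and $R_k>0$. Thus the derivative does not exist when $P(\mathcal X^0)>0$.

Step 1 covers every path, and the path in Step 2 leaves the propensity score unchanged. Both steps therefore apply when the propensity score is known. ∎

### A.5 Proof of Corollary 5.1

**Step 1: The Gradient.** We evaluate the integrals $\int\phi^y\,dy$ from Section A.3. Since $c_0$ and $c_1$ are functions of $X$, Fubini's theorem gives
$$
\begin{aligned}
T_1&:=\Gamma_1[S(c_1-Y)_+]=\int_{\underline y_1}^{c_1}\Gamma_1[\mathbb 1_{\mathsf S_{\le y}}]\,dy,\\
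T_0&:=\Gamma_0[S(Y-c_0)_+]=\int_{c_0}^{\overline y_0}\Gamma_0[\mathbb 1_{\mathsf S_{>y}}]\,dy.
\end{aligned}
$$
In each integral of (4.1), the sign of $a_1-a_0$ is determined by the side of the trimming point on which $y$ lies. Lemma 5.1(b) yields the following values.

| Integrand | Point | $\phi^y$ below the point | $\phi^y$ above the point | $\int\phi^y\,dy$ |
|---|---|---|---|---|
| $\Pi_{\mathrm{AT}}(\mathsf S,\mathsf S_{\le y})$ | $c_1$ | $\Gamma_1[\mathbb 1_{\mathsf S_{\le y}}]$ | $\phi_k$ | $T_1+(\overline y_1-c_1)\phi_k$ |
| $\Pi_{\mathrm{AT}}(\mathsf S_{>y},\mathsf S)$ | $c_0$ | $\phi_k$ | $\Gamma_0[\mathbb 1_{\mathsf S_{>y}}]$ | $T_0+(c_0-\underline y_0)\phi_k$ |
| $\Pi_{\mathrm C}(\mathsf S,\mathsf S_{>y})$ | $c_1$ | $\phi_k-\Gamma_1[\mathbb 1_{\mathsf S_{\le y}}]$ | $0$ | $(c_1-\underline y_1)\phi_k-T_1$ |
| $\Pi_{\mathrm{DF}}(\mathsf S_{\le y},\mathsf S)$ | $c_0$ | $0$ | $\phi_k-\Gamma_0[\mathbb 1_{\mathsf S_{>y}}]$ | $(\overline y_0-c_0)\phi_k-T_0$ |

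To check the entries containing $\phi_k$, note that their ranges of $y$ are nonempty only if $\Delta>0$ in rows one and three, and only if $\Delta<0$ in rows two and four. For the same reason, rows three and four hold with $k=\mathrm{EM}$ as well.

For C we have $c_0=\overline y_0$ and $T_0=0$, and for DF we have $c_1=\underline y_1$ and $T_1=0$. So $R_k$ has the gradient
$$
r_k=\begin{cases}
(\overline y_1-\underline y_0-c_1+c_0)\phi_k+T_1+T_0,&k=\mathrm{AT},\\
(c_1-c_0-\underline y_1+\overline y_0)\phi_k-T_1-T_0,&\text{otherwise}.
\end{cases}
$$
The ratio $R_k/\pi_k$ has the gradient $\{r_k-(R_k/\pi_k)\phi_k\}/\pi_k$. It is centered, because $E[r_k]=R_k$ and $E[\phi_k]=\pi_k$. Substitution in (4.2) gives (5.1).

**Step 2: Efficiency.** The function $\psi_k$, set to zero on the null set where $X\in\mathcal X^0$, is bounded, centered and continuous in the outcome. Moreover, $E[\psi_k\mid D,X]$ depends on $X$ alone, as this is true of every $\Gamma_d[Z]$. For small $t$, the laws $(1+t\psi_k)P$ therefore satisfy Assumptions 3.3 and 3.4 and have the same propensity score as $P$. They form a path with score $\psi_k$, whether or not the propensity score is known.

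Any other centered gradient $\tilde\psi$ must then satisfy $E[\tilde\psi\psi_k]=E[\psi_k^2]$. Consequently,
$$
E[\tilde\psi^2]=E[\psi_k^2]+E[(\tilde\psi-\psi_k)^2]\ge E[\psi_k^2].\qquad∎
$$
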